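# Rank-based monotone treatment regimes with a nearly flat arm: minimax rates and the critical bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-treatment generalized regression model, existing theory gives the smoothed maximum rank correlation (SMRC) estimator of the optimal treatment rule a root-$n$ rate. We ask what happens when the covariates matter little in one arm, as with a purely predictive biomarker. Let $\eta\le 1/2$ be the ratio of the lengths of the slopes in the two arms. We consider a fixed number of covariates, with a smooth compactly supported density that is positive on a ball crossed by the decision boundary. The link is unknown, has smoothness $m$, and has slope bounded away from zero. The minimax misclassification rate is then $\min\{n^{-m/(2m+1)},(n\eta)^{-1/2}\}$. Rank-based estimators attain it without knowing $\eta$, and adaptive allocation cannot improve it. For $m=1$, the SMRC estimator with bandwidth $\sigma_n\to0$ attains this rate uniformly in $\eta$ if and only if $\sigma_n=O(n^{-1/2})$. For a continuously differentiable link, $\sigma_n=cn^{-1/2}$ and $n^{1/3}\eta\to\lambda>0$, it has a cube-root limit law that changes with $c$. We also give a confidence set that has finite-sample coverage under the model alone and optimal diameter in the class with $m=1$.

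*Keywords:* Cube-root asymptotics; Generalized regression; Individualized treatment rule; Predictive biomarker; Rank correlation

## 1. Introduction

A biomarker is prognostic if it is related to the outcome regardless of treatment, and predictive if it modifies the treatment effect (Ballman, 2015). A purely predictive marker has a flat response curve under control and a sloping one under treatment. This looks like the easiest setting in which to learn an individualized treatment rule (ITR), and many methods are available. For example, Qian and Murphy (2011) modelled the conditional mean, Zhang et al. (2012) maximized an estimated value function, and Fan et al. (2017) used concordance. Zhang et al. (2020) worked in the generalized regression model of Han (1987), with one unknown monotone link shared by both arms. They estimated the rule by smoothed maximum rank correlation (SMRC) and stated a root-$n$ normal limit under a high-level differentiability condition. Their bandwidth is $cn^{-1/2}$. They found numerically that $c$ matters, although it is absent from their limit, and left its role for further study.

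The theory of rank correlation estimators concerns an index whose distribution is well spread out. Sherman (1993) proved asymptotic normality. Song et al. (2007) and Lin and Peng (2013) studied smoothed versions, whose first-order limits do not depend on the bandwidth. Han et al. (2017) and Fan et al. (2020) let the dimension grow. In a trial with a nearly flat arm, however, half of the index values lie in a short interval. To our knowledge this case has not been analysed.

In this article we determine how well the rule can be learned as one arm becomes flat. Let $\eta$ be the ratio of the lengths of the two slopes. Our rate results assume a fixed dimension, a smooth compactly supported covariate density, and a link of smoothness $m$ with slope bounded away from zero; see (C.1)–(C.2) below.

First, the minimax rate is
$$r_{n,m}(\eta)=\min\{n^{-m/(2m+1)},\,(n\eta)^{-1/2}\}. \tag{1.1}$$
Thus the purely predictive case is the hardest one, and no finite smoothness makes the root-$n$ rate uniform. Second, $n^{-1/2}$ is exactly the largest order of bandwidth for which the SMRC estimator attains (1.1) uniformly when $m=1$. At that order, and for a continuously differentiable link, $c$ enters the limit law when $n^{1/3}\eta$ has a positive finite limit. Third, comparisons between arms give a confidence set with finite-sample coverage, whose diameter adapts to $r_{n,1}(\eta)$.

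Several ingredients have precedents. At $\eta=0$, (1.1) is the rate known from maximum score estimation and model-free rules (Kim and Pollard, 1990; Horowitz, 1992, 1993; Wu and Wang, 2021; Feng et al., 2022). Lower bounds from that literature do not impose a link common to the two arms, and do not give the dependence on $\eta$. Our higher-order kernel step follows Horowitz (1992). Drifting sequences are standard in work on weak identification (Andrews and Cheng, 2012), and Khan and Tamer (2010) showed how support conditions can destroy root-$n$ rates. Inverting an objective function after sample splitting is developed in general by Takatsu and Kuchibhotla (2025). What we add to that idea is a calibration, specific to monotone models, that is valid at every sample size.

Section 2 describes the model and Section 3 the procedures. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the Appendix.

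## 2. Monotone treatment rule with a nearly flat arm

We observe $n$ independent copies of $Z=(X,A,Y)$, where $X\in\mathbb R^p$ and $P(A=1)=P(A=-1)=1/2$. The model of Zhang et al. (2020) is
$$Y=g\{h(X'\gamma+A\tilde X'\beta,\epsilon)\},\qquad \tilde X=(1,X')'. \tag{2.1}$$
Here $X$, $A$ and $\epsilon$ are independent, $g$ is nondecreasing, and $h$ is strictly increasing in each argument. The functions $g,h$ and the law of $\epsilon$ are unknown.

Write $\beta=(\beta_0,\beta_*')'$, so that the two arms have slopes $\gamma\pm\beta_*$. We let $-1$ label the flatter arm, typically the control, and put
$$w=\frac{\gamma+\beta_*}{\|\gamma+\beta_*\|},\qquad a=\frac{-2\beta_0}{\|\gamma+\beta_*\|},\qquad b=\frac{\gamma-\beta_*}{\|\gamma+\beta_*\|}.$$
Absorbing a location and a scale into $h$, the index becomes
$$U(\theta)=w'X\,I(A=1)+(a+b'X)\,I(A=-1),\qquad\theta=(w,a,b).$$
The optimal rule is $D_\theta(x)=\operatorname{sign}\{(w-b)'x-a\}$. The parameter space is $\Theta=\{\|w\|=1,\ |a|\le2,\ \|b\|\le2\}$. The true value is $\theta_0=(w_0,a_0,b_0)$, with $b_0=\eta v_0$ and $\|v_0\|=1$. A purely predictive marker has $\eta=0$.

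We measure the error of a rule $D$ by
$$L(D)=P_X\{D(X)\ne D_{\theta_0}(X)\},$$
which is one minus the proportion of correct decisions.

Zhang et al. (2020) impose both $\|\gamma\|=1$ and $\|\beta\|=1$. Only one scale is unidentified in (2.1), so the second constraint restricts the model. All our estimators use the single constraint $\|w\|=1$.

## 3. Estimation procedure

Let $s(u)=1/(1+e^{-u})$. The SMRC estimator $\hat\theta$ is a global maximizer over $\Theta$ of
$$S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,s\!\left(\frac{U_i(\theta)-U_j(\theta)}{\sigma_n}\right). \tag{3.1}$$

Two further procedures split the sample into halves. Let $\tilde\theta=(\tilde w,\tilde a,\tilde b)$ be the SMRC estimator from the first half, with $\sigma_n=cn^{-1/2}$. Let $\sum^*$ run over pairs $(i,j)$ in the second half with $A_i=1$ and $A_j=-1$. For such a pair, put
$$\ell_{ij}(\theta)=w'X_i-a-b'X_j,\qquad y_{ij}=\operatorname{sgn}(Y_i-Y_j),$$
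with $\operatorname{sgn}(0)=0$.

*A refinement for $m\ge2$.* Let $\mathcal K$ be a $C^1$ kernel supported in $[-1,1]$, with $\int\mathcal K=1$ and $\int u^j\mathcal K(u)\,du=0$ for $1\le j<m$. Set $\tau=r_{n,m}(\|\tilde b\|)^{1/m}$. Let the columns of $O$ be an orthonormal basis of $\tilde w^\perp$, and let $\Xi_{ij}=(X_i'O,1,X_j')'$. Define
$$\hat\nu=-\Big[\sum\nolimits^*y_{ij}\,\tau^{-1}\mathcal K'\{\ell_{ij}(\tilde\theta)/\tau\}\,\Xi_{ij}\Xi_{ij}'\Big]^{-1}\sum\nolimits^*y_{ij}\,\mathcal K\{\ell_{ij}(\tilde\theta)/\tau\}\,\Xi_{ij}, \tag{3.2}$$
with $\hat\nu=0$ if the matrix is singular. As an affine function of $(X_i,X_j)$, the quantity $\ell_{ij}(\tilde\theta)+\hat\nu'\Xi_{ij}$ is a positive multiple of $\ell_{ij}(\check\theta)$ for a unique $\check\theta$ with $\|\check w\|=1$. This defines $\check\theta$.

*A confidence set.* Let $e_{ij}(\theta)=I\{\ell_{ij}(\tilde\theta)>0\}-I\{\ell_{ij}(\theta)>0\}$. Let $n_i(\theta)$ be the number of pairs in $\sum^*$ that contain subject $i$ and for which this difference is nonzero. Define
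$$\mathcal C_\alpha=\Big\{\theta\in\Theta:\ \sum\nolimits^*y_{ij}e_{ij}(\theta)\le\Big(2\log(1/\alpha)\sum_i n_i(\theta)^2\Big)^{1/2}\Big\}. \tag{3.3}$$
All three procedures use the responses only through their ranks.

## 4. Asymptotic properties

Let $Y_u=g\{h(u,\epsilon)\}$, and define
$$R(y,u)=E\operatorname{sgn}(y-Y_u),\qquad q(u,u')=E\,R(Y_u,u').$$
The function $q$ is antisymmetric, and $q(u,u')\ge0$ for $u\ge u'$. For an integer $m\ge1$, let $\mathcal P_m(\eta)$ be the set of laws with $\|b_0\|=\eta$ that satisfy the following conditions.

**(C.1)** The density $f$ of $X$ vanishes outside $\{\|x\|\le K\}$ and is at least $1/K$ on $\{\|x\|\le4\}$. The density and its partial derivatives up to order $m$ are continuous and bounded by $K$. Also, $|a_0|\le1$ and $\eta\le1/2$.

**(C.2)** For $-K\le u'<u\le K$,
$$\sup_y|P(Y_u\le y)-P(Y_{u'}\le y)|\le K_1(u-u'),\qquad q(u,u')\ge(u-u')/K_1.$$
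If $m\ge2$, the partial derivatives of $q$ up to order $m$ are continuous and bounded by $K_1$ on $[-K,K]^2$.

We take $K$ large enough that densities as in (C.1) exist. We take $K_1$ large enough that (C.2) includes all models $Y_u=\psi(u)+N(0,1)$ with smooth $\psi$, $1/2\le\psi'\le3/2$ and $|\psi^{(j)}|\le1$ for $2\le j\le m$. Below, "uniformly" means over $0\le\eta\le1/2$ and $\mathcal P_m(\eta)$.

**Theorem 1.** *For each $m\ge1$ there is $c_1>0$ such that, for all $n$ and $0\le\eta\le1/2$,*
$$\inf_{\hat D}\ \sup_{P\in\mathcal P_m(\eta)}P\{L(\hat D)\ge c_1r_{n,m}(\eta)\}\ge1/4.$$
*This remains true if $f$, $w_0$ and $b_0$ are known. It also remains true if each $A_i$ is chosen by a known, possibly randomized, rule based on $X_i$ and the earlier observations.*

For $p\ge2$ and $\eta\ge n^{-2/3}$, the proof gives the same bound under the two norm constraints of Zhang et al. (2020).

**Theorem 2.** *Assume (C.1)–(C.2).*

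*(i) Let $\sigma_n\to0$ and $N=\min(n,\sigma_n^{-2})$. Then $\|\hat\theta-\theta_0\|$ and $L(D_{\hat\theta})$ are $O_p\{r_{N,1}(\eta)\}$ uniformly.*

*(ii) If $m\ge2$, then $\|\check\theta-\theta_0\|$ and $L(D_{\check\theta})$ are $O_p\{r_{n,m}(\eta)\}$ uniformly.*

Theorems 1 and 2 establish the minimax rate (1.1). For limit laws we add one condition.

**(C.3)** Only $\eta=\eta_n$ changes with $n$. The function $q$ is continuously differentiable, and $Y_{a_0}$ is not constant.

Let $V=v_0'X$ have density $f_V$. Let $\mu_y$ be the measure with density $f$ on the hyperplane $\{w_0'x=y\}$; it is a point mass when $p=1$. Write $\mu=\mu_{a_0}$, with total mass $|\mu|$. Put
$$\dot q(y)=\partial_1q(y,y),\quad q_1=\dot q(a_0),\quad\varsigma^2=E\,R(Y_{a_0},a_0)^2,\quad\kappa=\frac{\pi^2q_1}{12}\int f_V^2.$$
For $t\perp w_0$, let
$$\Gamma(t)=\frac14\int\dot q(y)\iint\{t'(x_1-x_2)\}^2\mu_y(dx_1)\mu_y(dx_2)\,dy.$$
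Let $\mathbb W$ be the continuous centred Gaussian field on $w_0^\perp\times\mathbb R$ with $\mathbb W(0,0)=0$ and
$$E\{\mathbb W(t_1,\xi_1)-\mathbb W(t_2,\xi_2)\}^2=2\varsigma^2\int|\xi_1-\xi_2-(t_1-t_2)'x|\,\mu(dx).$$
Finally, for $\lambda\ge0$ and with $E_X$ averaging over $X$ only, define
$$\mathbb H(t,\xi,\zeta)=E_X\Big[\mathbb W(t,\xi+\zeta'X)-\frac{q_1}2\int\{\xi+(\zeta-\lambda v_0)'X-t'x\}^2\mu(dx)\Big]-\Gamma(t).$$

**Theorem 3.** *Assume (C.1)–(C.3) with $m=1$.*

*(i) If $\sigma_n=cn^{-1/2}$ with $c>0$, and $n^{1/3}\eta_n\to\lambda<\infty$, then*
$$n^{1/3}(\hat w-w_0,\ \hat a-a_0,\ \hat b)\xrightarrow{\mathcal D}(t_c,\ \xi_c,\ \rho_cv_0).$$
*For $\lambda>0$, $(t_c,\xi_c,\rho_c)$ is the almost surely unique maximizer, with $\rho>0$, of*
$$\mathbb H(t,\xi,\rho v_0)-\kappa\lambda c^2/\rho^2. \tag{4.1}$$
*Moreover, $\rho_c<\rho_{c'}$ almost surely whenever $c<c'$. For $\lambda=0$, we have $\rho_c=0$, and $(t_c,\xi_c)$ is the almost surely unique maximizer of $\mathbb H(t,\xi,0)$.*

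*(ii) Suppose that $\sigma_n\to0$, $n^{1/2}\sigma_n\to\infty$ and $\eta_n=\sigma_n^{2/3}$. Let $\rho_*>1$ solve*
$$\rho^3(\rho-1)=\frac{\pi^2\int f_V^2}{6|\mu|\operatorname{Var}(V)}.$$
*Then, in probability,*
$$\|\hat b\|/\eta_n\to\rho_*,\qquad\sigma_n^{-2/3}L(D_{\hat\theta})\to(\rho_*-1)\int|v_0'(x-EX)|\,\mu(dx).$$

The last term of (4.1) comes from pairs within the flat arm. Without smoothing, these pairs depend only on the direction of $b$. The sigmoid also makes them reward its length, through a term of order $-\eta\sigma_n^2/\|b\|^2$. Pairs from different arms oppose this with a term of order $-(\|b\|-\eta)^2$. The two are comparable when $\|b\|\asymp\eta\asymp\sigma_n^{2/3}$, and $\sigma_n^{2/3}$ matches the sampling error $n^{-1/3}$ exactly when $\sigma_n\asymp n^{-1/2}$.

**Corollary 1.** *Let $m=1$ and $\sigma_n\to0$. Then $L(D_{\hat\theta})=O_p\{r_{n,1}(\eta)\}$ uniformly if and only if $\sigma_n=O(n^{-1/2})$.*

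Intervals based on a root-$n$ normal limit have no justification in these regimes. The set (3.3) can be used in their place.

**Theorem 4.** *Under (2.1) with $\theta_0\in\Theta$, we have $P(\theta_0\in\mathcal C_\alpha)\ge1-\alpha$ for every $n$, $p$, covariate distribution, $g$, $h$ and error distribution. Under (C.1)–(C.2), for fixed $\alpha$,*
$$\sup_{\theta\in\mathcal C_\alpha}\|\theta-\theta_0\|=O_p\{r_{n,1}(\eta)\}\quad\text{uniformly.}$$
*For $\alpha<1/2$, no confidence set of level $1-\alpha$ over $\mathcal P_1(\eta)$ has a worst-case diameter of smaller order.*

## 5. An example

Let $p=1$ and let $f$ satisfy (C.1). Suppose that $Y=X+\epsilon$ under treatment and $Y=a_0+\epsilon$ under control, where $\epsilon\sim N(0,1)$. The optimal rule treats when $X\ge a_0$.

Here $\eta=0$, $q_1=\pi^{-1/2}$ and $\varsigma^2=1/3$. The field $\mathbb W$ is $\{2f(a_0)/3\}^{1/2}$ times a two-sided Brownian motion $\mathbb B$. By Theorem 3(i) and Brownian scaling, the estimated threshold satisfies
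$$n^{1/3}\Big(\frac{\hat a}{1-\hat b}-a_0\Big)\xrightarrow{\mathcal D}\Big\{\frac{8\pi}{3f(a_0)}\Big\}^{1/3}\arg\max_u\{\mathbb B(u)-u^2\}.$$
The limit is a multiple of Chernoff's distribution, although the data follow a normal linear model. Least squares has the root-$n$ rate here because it uses the known link. When the link is unknown, only treated patients whose index is close to the control index help to locate the threshold.

## 6. Concluding remarks

A common monotone link improves on the model-free rate only to the extent that the covariates predict the outcome in both arms. The effective sample size is $n\eta$, until $\eta$ falls to $n^{-1/(2m+1)}$.

Our rate results concern fixed $p$, compactly supported covariates and the global maximizer of (3.1). They do not cover normal covariates. We have not derived the limit law for $n^{-1/3}\ll\eta\ll1$ or analysed perturbation resampling, and we report no simulations. Theorem 3 gives one mechanism by which $c$ matters; we do not claim that it explains the numerical findings of Zhang et al. (2020).

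## Appendix

Write $\sigma=\sigma_n$. Constants $c_1,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $\eta$ or the law in the class. By (C.1), every unit-length projection of $X$ has a bounded density. By (C.2), $R(y,\cdot)$ and $q$ are Lipschitz, and $|q(u,u')|\asymp|u-u'|$ on $[-K,K]^2$.

Let $\mathbb U_n$ denote the average over ordered pairs of distinct observations. For a generic pair, put
$$\Delta=X_1-X_2,\qquad\ell_\theta=w'X_1-a-b'X_2,\qquad\ell_0=\ell_{\theta_0}.$$
Since $s(-u)=1-s(u)$, up to a term free of $\theta$,
$$4S_n(\theta)=G_n(\theta)+T_n^+(w)+T_n(b),$$
where
$$\begin{aligned}G_n(\theta)&=4\,\mathbb U_n\,I(A_1=1,A_2=-1)\,y_{12}\,s(\ell_\theta/\sigma),\\T_n^+(w)&=2\,\mathbb U_n\,I(A_1=A_2=1)\,y_{12}\,s(w'\Delta/\sigma),\\T_n(b)&=2\,\mathbb U_n\,I(A_1=A_2=-1)\,y_{12}\,s(b'\Delta/\sigma).\end{aligned}$$
Let $H_n=G_n+T_n^+$. A superscript $0$ means that $s(u/\sigma)$ is replaced by $I(u>0)$. We often use the identity $s(u/\sigma)=P(u>\sigma\Lambda)$, where $\Lambda$ is an independent standard logistic variable.

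For $b=\|b\|v\ne0$, put
$$d(b)=\min\{1,\ \|v-v_0\|+\sigma/\|b\|\},$$
and put $d(0)=1$.

We use two standard bounds for classes with polynomial uniform covering numbers.

- For a uniformly bounded class, the degenerate part of the Hoeffding decomposition has expected supremum $O(1/n)$ (Nolan and Pollard, 1987, Theorem 6).
- A centred empirical mean has expected supremum $O(n^{-1/2}\|F\|_2)$, where $F$ is the envelope relative to which the covering bound holds (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**Lemma 1.** *(i) Consider kernels $\omega=\omega_0(I_E-I_{E_0})$, where $|\omega_0|\le4$ and $E_0$ are fixed and $E$ ranges over a VC class. Suppose that $|I_E-I_{E_0}|\le F$ for an indicator $F$, and let $F_j=E(F\mid Z_j)$. Then the projections $E(\omega\mid Z_j)$ have polynomial uniform covering numbers relative to $4F_j$, and*
$$E\sup_\omega|\mathbb U_n\omega-E\omega|\lesssim n^{-1/2}(\|F_1\|_2+\|F_2\|_2)+n^{-1}.$$

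*(ii) Suppose that a process $M$ and a function $\delta(\cdot)\ge0$ satisfy $E\sup_{\delta(x)\le z}|M(x)|\lesssim\phi(z)$ for $z\ge r$. If $\phi(z)/z$ is nonincreasing and $\phi(r)\lesssim r^2$, then $\sup_x\{|M(x)|-\varepsilon\delta(x)^2\}=O_p(r^2)$ for each fixed $\varepsilon>0$.*

**Proof.** (i) We follow Ghosal et al. (2000, Lemma A.2). For a probability measure $Q$, let $\tilde Q=(F_1Q)\otimes P$. For two kernels in the class,
$$\|E(\omega-\tilde\omega\mid Z_1)\|_{Q,2}^2\le8\|\omega-\tilde\omega\|_{\tilde Q,1},\qquad\|F\|_{\tilde Q,1}=\|F_1\|_{Q,2}^2.$$
The $L_1$ covering bound for VC classes therefore transfers to the projections. The same holds for $Z_2$. The two standard bounds complete the proof.

(ii) Apply Markov's inequality on $\{\delta\le r\}$ and on the shells $\{2^{j-1}r<\delta\le2^jr\}$. The probability that the supremum exceeds $Br^2$ is at most $C/B+C\sum_{j\ge1}2^j/(\varepsilon4^{j-1}+B)$. This tends to zero as $B\to\infty$. □

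**Lemma 2.** *For $\theta\in\Theta$,*
$$\|\theta-\theta_0\|^2\lesssim EG_n^0(\theta_0)-EG_n(\theta)\lesssim\|\theta-\theta_0\|^2+\sigma^2,$$
*and this also holds for $G_n^0(\theta)$ with $\sigma=0$. Furthermore,*
$$0\le ET_n^{+,0}(w_0)-ET_n^+(w)\lesssim\|w-w_0\|^2+\sigma^2,\qquad ET_n^0(v_0)-ET_n(b)\asymp\eta\,d(b)^2.$$

**Proof.** Let $\delta=\|\theta-\theta_0\|$. The first difference equals
$$E\{|q(w_0'X_1,a_0+b_0'X_2)|\,|s(\ell_\theta/\sigma)-I(\ell_0>0)|\},$$
and here $|q|\asymp|\ell_0|$. If $I(\ell_\theta>\sigma\Lambda)\ne I(\ell_0>0)$, then $|\ell_0|\le C\delta+\sigma|\Lambda|$. Since $\ell_0$ has a bounded density, the upper bound follows. The same argument treats $T_n^+$.

For the lower bound it suffices to show that
$$E\{|\ell_0|\,I(\ell_\theta\ell_0\le0)\}\gtrsim\delta^2. \tag{A.1}$$
Regard $\ell_\theta$ and $\ell_0$ as affine functions on $\mathbb R^{2p}$. Write $\ell_\theta=\varrho\ell_0+\ell^\perp$, where $\ell^\perp$ is constant along normals to the hyperplane $\{\ell_0=0\}$. Then $|\varrho|\le3$. This hyperplane is within distance one of the origin. It therefore contains a unit disc such that the density of $(X_1,X_2)$ is bounded below within distance one of the disc.

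If $\varrho<0$, the signs of $\ell_\theta$ and $\ell_0$ disagree on one half of each normal line, and (A.1) follows.

If $\varrho\ge0$, the $X_1$-coefficient of $\ell^\perp$ is $w-\varrho w_0$, whose norm is at least $|1-\varrho|$. Hence the coefficient vector of $\ell^\perp$ has norm $\gtrsim\delta$. It follows that $|\ell^\perp|\ge c_1\delta$ on a fixed fraction of the disc. On each normal through that part, the signs disagree where $\ell_0\ell^\perp<0$ and $|\ell_0|<c_1\delta/3$. Integration gives (A.1).

The difference for $T_n$ is of exact order
$$\eta\,E\{|v_0'\Delta|\,|s(b'\Delta/\sigma)-I(v_0'\Delta>0)|\}.$$
The case $b=0$ is immediate. Otherwise, a disagreement at a given $\Lambda$ requires
$$|v_0'\Delta|\le2K\|v-v_0\|+\sigma|\Lambda|/\|b\|, \tag{A.2}$$
which gives the upper bound. The proof of (A.1) applies to $v'\Delta$ and $v_0'\Delta$, and gives the lower bound $c_1\eta\|v-v_0\|^2$. This suffices unless $\|v-v_0\|\le e:=\min(1,\sigma/\|b\|)$. In that case, $|b'\Delta|/\sigma\le1+2K$ on the event $\{e/2\le|v_0'\Delta|\le e\}$. This event has probability $\gtrsim e$, so it contributes at least $c_1\eta e^2$. □

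**Lemma 3.** *Let $r=r_{n,1}(\eta)$ and $\delta=\|\theta-\theta_0\|$. Uniformly in $\theta$,*
$$-C\delta^2-O_p(r^2+\sigma^2)\le H_n(\theta)-H_n(\theta_0)\le-c_1\delta^2+O_p(r^2+\sigma^2). \tag{A.3}$$
*The same holds for $G_n^0$ with $\sigma=0$. If $\eta>0$, then uniformly in $b$,*
$$-C\eta\,d(b)^2-O_p\{(n\eta)^{-1}\}\le T_n(b)-T_n^0(v_0)\le-c_1\eta\,d(b)^2+O_p\{(n\eta)^{-1}\}. \tag{A.4}$$

**Proof.** Fix $\Lambda$. For $\delta\le z\le C$, the increments of the kernel of $G_n$ are supported by $F=I(|\ell_0-\sigma\Lambda|\le Cz)$. The densities of $w_0'X_1$ and $b_0'X_2$ are at most $C$ and $C/\eta$, respectively. Thus $F_2\lesssim z$, $F_1\lesssim\min(1,z/\eta)$ and $EF_1\lesssim z$. Therefore
$$EF_1^2+EF_2^2\lesssim z^2/(z+\eta). \tag{A.5}$$
For $T_n^+$, both projections of the corresponding indicator are $O(z)$.

Apply Lemma 1(i) and average over $\Lambda$. The centred increments of $H_n$ then have expected supremum at most a constant times
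$$\phi(z)=z\{n(z+\eta)\}^{-1/2}+n^{-1}.$$
Since $nr^2(r+\eta)\ge1$ and $r^2\ge1/n$, we have $\phi(r)\le2r^2$. Lemmas 1(ii) and 2 give (A.3).

For $d(b)\le z<1$, (A.2) supplies an indicator whose projections are at most $Cz(1+|\Lambda|)$. For $z\ge1$ take $F=1$. The centred version of $T_n(b)-T_n^0(v_0)$ thus has expected supremum $O(zn^{-1/2}+n^{-1})$. Divide it by $\eta$ and apply Lemma 1(ii) at the radius $1/(\eta\sqrt n)$. Together with Lemma 2, this gives (A.4). □

The next lemma isolates the effect of the sigmoid within the flat arm. For a unit vector $v$ and $e>0$, put
$$B_n(v,e)=T_n^0(v)-T_n(\sigma v/e).$$

**Lemma 4.** *We have $|EB_n(v,e)|\lesssim\eta e^2$. If $k\to0$ and $k\ge n^{-1/3}$, then for each fixed $M$,*
$$\sup_{v,\ e\le M\sqrt k}|B_n(v,e)-EB_n(v,e)|=o_p(k^2).$$
*Under (C.3), $EB_n(v,e)=\eta e^2\{\kappa+o(1)\}$ as $\eta$, $e$ and $\|v-v_0\|$ tend to zero.*

**Proof.** The kernel of $B_n$ is $2I(A_1=A_2=-1)\,y_{12}\,J(v'\Delta/e)$, where $J(u)=I(u>0)-s(u)$. The function $J$ is odd away from zero, and $\int uJ(u)\,du=\pi^2/6$.

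Let $\varphi$ be Lipschitz and supported in $\{\|x\|\le K\}$, and let $\varphi_v$ be its marginal in direction $v$. Then
$$\Big|\int\varphi(x)J\Big(\frac{z-v'x}e\Big)dx\Big|=e\Big|\int\{\varphi_v(z-eu)-\varphi_v(z)\}J(u)\,du\Big|\lesssim e^2\operatorname{Lip}(\varphi). \tag{A.6}$$
Taking $\varphi(x)=q(a_0+b_0'x_1,a_0+b_0'x)f(x)$, whose Lipschitz constant is $O(\eta)$, proves the bound on the mean. Taking $\varphi(x)=R(y,a_0+b_0'x)f(x)$ shows that both projections of the kernel are $O(e^2)$ in supremum norm. This is $O(k)$ on the stated range.

The kernels, and hence their projections, have polynomial covering numbers relative to a constant envelope. For such a class with variances $O(k^2)$, Corollary 5.1 of Chernozhukov et al. (2014) bounds the expected supremum of the centred empirical mean by
$$C\,[\,k\{\log(1/k)/n\}^{1/2}+\log(1/k)/n\,].$$
This bound and the degenerate part $O(1/n)$ are both $o(k^2)$, because $1/n\le k^3$.

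Under (C.3), consider $q(a_0+b_0'x_1,a_0+b_0'x_2)-q_1\eta\,v'(x_1-x_2)$ on the support of $f$. Its supremum norm and its Lipschitz constant are $o(\eta)$. By (A.6),
$$EB_n=\tfrac12q_1\eta\,E\{v'\Delta\,J(v'\Delta/e)\}+o(\eta e^2).$$
The density of $v'\Delta$ at $z$ is bounded and jointly continuous in $(v,z)$, and it equals $\int f_V^2$ at $(v_0,0)$. The last expectation is therefore $e^2\{(\pi^2/6)\int f_V^2+o(1)\}$. □

**Proof of Theorem 1.** Fix $f$, $w_0$ and $b_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For a small constant $c_0$, put
$$\tau=2K\max\{\eta,n^{-1/(2m+1)}\},\qquad\delta=c_0(n\tau)^{-1/2}\asymp r_{n,m}(\eta).$$
Consider two models $Y=\psi(U)+N(0,1)$, both with slopes $w_0$ and $b_0$:
$$P_0:\ a=-\delta/2,\ \ \psi(u)=u;\qquad P_1:\ a=\delta/2,\ \ \psi(u)=u-\delta\chi(u/\tau).$$
We have $\delta\le c_0\tau^m$ and $\tau\le2K$. For small $c_0$, both laws therefore belong to $\mathcal P_m(\eta)$, and $\delta\le\tau$.

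Under $P_1$, the index in arm $-1$ has absolute value at most $\delta/2+K\eta\le\tau$. So the two models agree exactly in that arm. In arm $1$, the conditional means differ by $\delta\chi(w_0'X/\tau)$. Under any of the permitted allocation rules, the chain rule bounds the Kullback–Leibler divergence between the two experiments by
$$\tfrac12n\delta^2P(|w_0'X|\le2\tau)\lesssim c_0^2.$$
For small $c_0$, Pinsker's inequality makes the total variation distance at most $1/2$.

The two optimal rules differ on $\{|(w_0-b_0)'x|<\delta/2\}$, which has probability $\gtrsim\delta$. The probability of disagreement between rules satisfies the triangle inequality, so the two-point testing bound proves the theorem.

Finally, $\|\gamma\|=\|\beta\|$ is equivalent to $w'b=a^2/4$. Both models satisfy this if $w_0'b_0=\delta^2/16$, which can be arranged when $p\ge2$ and $\eta\ge n^{-2/3}$. □

**Proof of Theorem 2.** Since $\|w_0-b_0\|\ge1/2$, we have $L(D_\theta)\lesssim\|\theta-\theta_0\|$. It suffices to bound the parameter error.

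(i) Put $k=N^{-1/3}$, so that $\sigma\le k^{3/2}$. Suppose first that $\eta>0$. We have $S_n(\hat\theta)\ge S_n(\theta_0)$ and $d(b_0)\le\sigma/\eta$. Hence (A.3) and (A.4) give
$$\|\hat\theta-\theta_0\|^2+\eta\,d(\hat b)^2=O_p\{(N\eta)^{-1}\}. \tag{A.7}$$
This proves the claim for $\eta\ge k$.

Now let $\eta\le k$, and write $\hat b=\|\hat b\|\hat v$. Compare $\hat\theta$ with $\theta^*=(w_0,a_0,b^*)$, where $b^*=\min(\|\hat b\|,k)\hat v$. Then $\|\theta^*-\theta_0\|\le2k$. Either $b^*=\hat b$, or both vectors have direction $\hat v$ and length at least $k$. In both cases, Lemma 4 gives
$$|T_n(\hat b)-T_n(b^*)|\le2\sup_{v,\ e\le\sqrt k}|B_n(v,e)|=O_p(k^2).$$
The inequality $S_n(\hat\theta)\ge S_n(\theta^*)$ and (A.3) now yield $\|\hat\theta-\theta_0\|=O_p(k)$.

(ii) Condition on the first half of the sample, and write $\tilde\ell=\ell_{\tilde\theta}$. By (i), with probability tending to one, $\ell_0$ is a positive multiple of $\tilde\ell+\nu_0'\Xi$, where $\|\nu_0\|=O_p(n^{-1/3})$.

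Change variables from $(x_1,x_2)$ to $u=\tilde\ell$ and $z=(O'x_1,x_2)$. The Jacobian is one, and $\Xi$ depends only on $z$. Let
$$\varphi(u,z)=q(w_0'x_1,a_0+b_0'x_2)f(x_1)f(x_2).$$
This function has bounded support and bounded derivatives up to order $m$, and it vanishes at $u=-\nu_0'\Xi$.

Dividing both sums in (3.2) by the same constant, write $\hat\nu=\hat M^{-1}\hat\Psi$. Here $\hat\Psi$ and $\hat M$ are U-statistics of the second half, with respective kernels
$$\tau^{-1}\mathcal K(\tilde\ell/\tau)\,\Xi\quad\text{and}\quad-\tau^{-2}\mathcal K'(\tilde\ell/\tau)\,\Xi\Xi',$$
each multiplied by $4I(A_1=1,A_2=-1)y_{12}$.

Put $M=\int\partial_u\varphi(0,z)\,\Xi\Xi'\,dz$. Integration by parts and Taylor's formula give
$$E\hat M=M+O(\tau^{m-1}),\qquad E\hat\Psi=M\nu_0+O(\tau^m+\|\nu_0\|^2).$$
At $u=-\nu_0'\Xi$, the derivative $\partial_u\varphi$ is nonnegative. By (C.1)–(C.2), it is bounded below there for $\|z\|\le1$. Hence the smallest eigenvalue of $M$ is at least $c_1-O(\|\nu_0\|)$.

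The calculation in (A.5), applied to $I(|\tilde\ell|\le\tau)$, bounds the variances of the entries of $\hat\Psi$ and $\tau\hat M$ by
$$C\big[\{n(\tau+\|\tilde b\|)\}^{-1}+(n^2\tau)^{-1}\big]\lesssim\tau^{2m}.$$
The last inequality follows from the choice of $\tau$. Also $\tau\gtrsim n^{-1/(2m)}$, so $\|\nu_0\|=o_p(\tau)$ and $\|\nu_0\|^2=o_p(\tau^m)$. Therefore
$$\hat\nu-\nu_0=\hat M^{-1}(\hat\Psi-\hat M\nu_0)=O_p(\tau^m).$$
Finally, $\|\tilde b\|-\eta=O_p(n^{-1/3})=o_p(n^{-1/(2m+1)})$. Thus $\tau^m/r_{n,m}(\eta)\to1$ in probability. □

**Proof of Theorem 3.** In case (i), put $k=n^{-1/3}$. In case (ii), put $k=\sigma^{2/3}$ and $c=\lambda=1$, and delete $\mathbb W$ from $\mathbb H$. In both cases $\sigma=ck^{3/2}$, $\eta/k\to\lambda$ and $k\asymp N^{-1/3}$.

For $\vartheta=(t,\xi,\zeta)$ with $t\perp w_0$, let
$$\theta(\vartheta)=\Big(\frac{w_0+kt}{\|w_0+kt\|},\ a_0+k\xi,\ k\zeta\Big),\qquad\mathbb H_n(\vartheta)=\frac{H_n\{\theta(\vartheta)\}-H_n\{\theta(0)\}}{k^2}.$$
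By Theorem 2, the local coordinates $\hat\vartheta=(\hat t,\hat\xi,\hat\rho\hat v)$ of $\hat\theta$ are tight.

*Step 1: $\mathbb H_n$ converges weakly to $\mathbb H-\mathbb H(0)$, uniformly on compact sets.* First consider $G_n^0$. Write $X_1=x+uw_0$ with $w_0'x=a_0$. Then $\ell_{\theta(\vartheta)}>0$ if and only if
$$u>k(\xi+\zeta'X_2-t'x)+O(k^2).$$
For $u=O(k)$, the conditional mean of $y_{12}$ in a pair with $A_1=1$ and $A_2=-1$ is $q_1(u-\eta v_0'X_2)+o(k)$. Integrating in $u$ gives
$$k^{-2}\big[EG_n^0(\theta_0)-EG_n^0\{\theta(\vartheta)\}\big]\to\frac{q_1}2\int E\{\xi+(\zeta-\lambda v_0)'X-t'x\}^2\mu(dx).$$

For $T_n^+$, the signs disagree when $w_0'\Delta$ lies between $0$ and $-kt'\Delta+O(\sigma|\Lambda|)$. Since $\sigma=o(k)$, the same integration gives the limit $\Gamma(t)$. By Lemma 1(i), the centred increments of $T_n^+$ are $O_p(kn^{-1/2}+n^{-1})=o_p(k^2)$.

The increments of the kernel of $G_n^0$ from $\theta(0)$ are supported by $F=I(|w_0'X_1-a_0|\le Ck)$. As $F_2\lesssim k$, the second projection and the degenerate part are also $o_p(k^2)$. The first projection is
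$$\omega_\vartheta(Z_1)=2I(A_1=1)\,E\big[R(Y_1,a_0+b_0'X_2)\{I(\ell_{\theta(\vartheta)}>0)-I(\ell_{\theta(0)}>0)\}\mid Z_1\big].$$
Its contribution to $\mathbb H_n$ is $(nk^3)^{-1/2}$ times the empirical process indexed by $k^{-1/2}\omega_\vartheta$.

This class has envelope $4k^{-1/2}F$, which has a bounded second moment and satisfies the Lindeberg condition. Lemma 1(i) gives a uniform entropy bound. Also, $k^{-1}E(\omega_\vartheta-\omega_{\vartheta'})^2\lesssim\|\vartheta-\vartheta'\|$. Substituting $ku$ for $u$ shows that the covariances converge to
$$2\varsigma^2\iint\Phi_\vartheta\Phi_{\vartheta'}\,du\,\mu(dx),\qquad\Phi_\vartheta(u,x)=P(\xi+\zeta'X-t'x<u)-I(0<u).$$
Here $ER(Y_{a_0+ku},a_0)^2\to\varsigma^2$ by (C.2), since $R(\cdot,a_0)^2$ has bounded variation.

The limit is the covariance of $E_X\mathbb W(t,\xi+\zeta'X)$. The four properties just checked are the hypotheses of the central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22). The factor $(nk^3)^{-1/2}$ equals one in case (i) and tends to zero in case (ii).

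To restore the sigmoid, note that $G_n(\theta)=E_\Lambda G_n^0(w,a+\sigma\Lambda,b)$. On $\{|\Lambda|\le k^{-1/4}\}$, the shift in $\xi$ is $O(k^{1/4})$, which is negligible by asymptotic equicontinuity. The complementary event has probability $o(k^2)$, and $|G_n^0|\le4$. This completes Step 1.

*Step 2: the limit has a unique maximizer.* The quadratic part of $-\mathbb H$ is positive definite. The field $\mathbb W$ is self-similar of index $1/2$, so it grows sublinearly almost surely, by the Borel–Cantelli lemma over dyadic balls. Hence the maxima in the theorem are attained.

We use Lemma 2.6 of Kim and Pollard (1990). It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, almost surely has at most one maximizer. We have $\varsigma>0$ by (C.3). Distinct triples $(t,\xi,\rho)$ with $\rho\ge0$ give distinct functions $\Phi_{(t,\xi,\rho v_0)}$ in $L_2(du\otimes\mu)$. This proves uniqueness in case (i). In case (ii), the criterion is strictly concave.

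If $\lambda=0$, then $\mathbb H(t,\xi,\zeta)=E_X\mathbb H(t,\xi+\zeta'X,0)$. For $\zeta\ne0$, the variable $\zeta'X$ has no atoms, so this average is strictly below the maximum of $\mathbb H(\cdot,\cdot,0)$. Thus $\mathbb H$ has a unique maximizer, and it has $\zeta=0$.

*Step 3: the case $\lambda>0$.* By (A.7), $d(\hat b)=O_p(k^{1/2})$. Hence $\hat v\to v_0$ in probability and $1/\hat\rho=O_p(1)$. Lemma 4 gives, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$k^{-2}\{T_n(k\rho\hat v)-T_n^0(\hat v)\}=-\kappa\lambda c^2/\rho^2+o_p(1).$$
Compare $\hat\vartheta$ with points $(t,\xi,\rho\hat v)$. The term $T_n^0(\hat v)$ cancels, and equicontinuity lets us replace $\hat v$ by $v_0$ in $\mathbb H_n$. So the value of
$$\mathbb H_n(t,\xi,\rho v_0)-\kappa\lambda c^2/\rho^2$$
at $(\hat t,\hat\xi,\hat\rho)$ is at least its supremum over any fixed compact subset of $\{\rho>0\}$, minus $o_p(1)$. Tightness, Steps 1 and 2, and the usual argmax argument (van der Vaart and Wellner, 1996, proof of Theorem 3.2.2) give the stated convergence.

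*Step 4: the case $\lambda=0$.* Fix $\rho_1>0$, and compare $\hat\vartheta$ with points $(t,\xi,\min(\hat\rho,\rho_1)\hat v)$. By Lemma 4, the corresponding values of $T_n$ differ by $O(\eta k)+o_p(k^2)=o_p(k^2)$. Let $\rho_1\downarrow0$ and use equicontinuity. It follows that $\mathbb H_n(\hat\vartheta)$ is at least the supremum of $\mathbb H_n(t,\xi,0)$ over any fixed compact set, minus $o_p(1)$. The argmax argument and Step 2 give the limit.

*Step 5: dependence on $c$.* Let $\lambda>0$ and $c<c'$. Adding the two optimality inequalities for (4.1) gives
$$(c'^2-c^2)(\rho_c^{-2}-\rho_{c'}^{-2})\ge0,$$
so $\rho_c\le\rho_{c'}$. If equality held, uniqueness would force the two maximizers to coincide. Now
$$E_X\mathbb W(t,\xi+\rho V)=\rho^{-1}\int\mathbb W(t,y)f_V\{(y-\xi)/\rho\}\,dy$$
is differentiable in $\rho>0$, because $f_V$ is $C^1$ with compact support. Both criteria would then have zero derivative in $\rho$ at the same point. This is impossible, since the derivatives differ by $2\kappa\lambda(c'^2-c^2)/\rho^3$.

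*Step 6: case (ii).* For fixed $\rho$, the criterion is maximized at $t=0$ and $\xi=-(\rho-1)EV$. Its value there is
$$-\tfrac12q_1|\mu|\operatorname{Var}(V)(\rho-1)^2-\kappa/\rho^2,$$
which is maximized at $\rho_*$. Consequently, uniformly on the support of $X$,
$$(\hat w-\hat b)'x-\hat a=(w_0-b_0)'x-a_0-k(\rho_*-1)\,v_0'(x-EX)+o_p(k).$$
Integrating $f$ between the two decision boundaries, with the change of variables in Step 1, gives the limit of $L(D_{\hat\theta})/k$. □

**Proof of Corollary 1.** Sufficiency is Theorem 2(i). For necessity, pass to a subsequence along which $n^{1/2}\sigma_n\to\infty$. Take the normal linear model with $a_0\ne w_0'EX$ and $\eta_n=\sigma_n^{2/3}$.

The integral in Theorem 3(ii) can vanish only if $v_0=\pm w_0$ and $a_0=w_0'EX$, so it is positive here. Hence $L(D_{\hat\theta})$ is of exact order $\sigma_n^{2/3}$, which is of larger order than $n^{-1/3}\ge r_{n,1}(\eta_n)$. □

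**Proof of Theorem 4.** Condition on the first half of the sample and on all covariates and treatments. The remaining responses are independent.

If $\ell_{ij}(\theta_0)>0$, then $e_{ij}(\theta_0)\le0$ and $Ey_{ij}\ge0$. Otherwise $e_{ij}(\theta_0)\ge0$ and $Ey_{ij}\le0$. So $Q=\sum^*y_{ij}e_{ij}(\theta_0)$ has nonpositive conditional mean. Changing $Y_i$ changes $Q$ by at most $2n_i(\theta_0)$. The bounded differences inequality (McDiarmid, 1989) gives
$$P(Q>z)\le\exp\Big\{-\frac{z^2}{2\sum_in_i(\theta_0)^2}\Big\},\qquad z>0.$$
If all the counts vanish, then $Q=0$. This proves the coverage statement.

For the diameter, let $r=r_{n,1}(\eta)$. Theorem 2 gives $\|\tilde\theta-\theta_0\|=O_p(r)$. Lemma 3, applied to $G_n^0$ on the second half, gives
$$n^{-2}\sum\nolimits^*y_{ij}e_{ij}(\theta)\ge c_1\|\theta-\theta_0\|^2-O_p(r^2) \tag{A.8}$$
uniformly in $\theta$.

Let $\bar n_i(z)$ count the pairs in $\sum^*$ that contain subject $i$ and have $|\ell_{ij}(\theta_0)|\le Cz$. Put $M(z)=n^{-2}\{\sum_i\bar n_i(z)^2\}^{1/2}$, which is nondecreasing in $z$. By (A.5),
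$$EM(z)^2\lesssim\frac{z^2}{n(z+\eta)}+\frac z{n^2}\lesssim\phi(z)^2.$$
Lemma 1(ii) then gives $M(z)\le\varepsilon z^2+O_p(r^2)$ uniformly in $z$, for any fixed $\varepsilon>0$. Moreover, $n_i(\theta)\le\bar n_i(z)$ for $z=\max(\|\theta-\theta_0\|,\|\tilde\theta-\theta_0\|)$.

Choose $\varepsilon$ so that $\varepsilon\{2\log(1/\alpha)\}^{1/2}\le c_1/2$. Combining (3.3) and (A.8) shows that $\|\theta-\theta_0\|^2=O_p(r^2)$ uniformly over $\theta\in\mathcal C_\alpha$.

For the last assertion, take the two laws in the proof of Theorem 1 with $m=1$. Choose $c_0$ so that the total variation distance between the two experiments is at most $(1-2\alpha)/2$. Any set with coverage $1-\alpha$ under both laws contains both parameter values with $P_0$-probability at least $(1-2\alpha)/2$. These values are $\delta\asymp r_{n,1}(\eta)$ apart. □
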